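# Hub Routing Is Asymptotically Optimal for Random Demand Masks of Superlogarithmic Degree

Claude

*Autonomous unpublished manuscript*

We consider single-path virtual private network (VPN) design when only some pairs of terminals ever communicate. There are $k$ terminals with unit hose marginals in an undirected network with nonnegative edge costs. A graph on the terminals, the *mask*, lists the pairs that may exchange traffic. For the complete mask, the VPN theorem of Goyal, Olver and Shepherd [2013] says that routing through the best single hub is optimal. We ask how many of the pairs this theorem really needs.

Our main result concerns a random mask of expected degree $d\ge C\log k$, for an absolute constant $C$. With high probability, the best hub is within a factor $1+O((\log k+\log^3 d)/d)$ of optimal in every network simultaneously, including networks built with knowledge of the mask. A factor $1+o(1)$ also holds for all regular masks whose nontrivial normalized eigenvalues are $o(1/\log k)$ in absolute value.

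Conversely, every mask of maximum degree $O(\log k)$ allows a constant-factor saving in some network. For random masks, hub routing is therefore asymptotically optimal in all networks precisely when $d/\log k\to\infty$.

Additional Key Words and Phrases: Robust network design, oblivious routing, hose model, $T$-joins, random graphs

## 1. INTRODUCTION

In robust network design, capacity is bought before the traffic is known, and it must suffice for every demand matrix in a given universe. The most studied universe is the *hose model* [Fingerhut et al. 1997; Duffield et al. 1999], which bounds only the total traffic at each terminal. Suppose that each pair of terminals must use one fixed path. Fingerhut et al. [1997] and Gupta et al. [2001] showed that connecting all terminals to one well-chosen hub is then within a factor 2 of optimal. Goyal et al. [2013] proved that it is exactly optimal. We call this the *VPN theorem*.

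The hose model allows every terminal to talk to every other, and the proof of the VPN theorem averages over all of these pairs. In a large organization, however, most pairs of sites may never exchange traffic. An operator who knows which pairs do has a much smaller universe to provide for, and might expect a much cheaper network. This article determines, for random sets of pairs, when that knowledge has any asymptotic value.

### 1.1. The Masked VPN Problem

Let $W$ be a set of $k$ terminals. A *network* is a connected undirected graph $G=(V,E)$ with $W\subseteq V$ and costs $c(e)\ge 0$. Shortest-path distance is denoted by $\operatorname{dist}$. A *mask* is a simple graph $\Gamma$ on $W$, whose edges we call *mask pairs*. Its universe is

$$\mathcal H(\Gamma)=\Big\{(D_{ij})_{ij\in\Gamma}\ge 0:\ \sum_{j:\,ij\in\Gamma}D_{ij}\le 1\ \text{ for all } i\in W\Big\}.$$

A *template* assigns a simple path $P_{ij}=P_{ji}$ to each mask pair. It requires capacity

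$$u(e)=\max_{D\in\mathcal H(\Gamma)}\ \sum_{ij:\,e\in P_{ij}}D_{ij}$$

on edge $e$, and costs $\sum_e c(e)u(e)$. Let $\mathrm{OPT}$ be the least cost of a template. Routing along a shortest path tree shows that $\mathrm{OPT}$ is at most

$$\mathrm{HUB}=\min_{v\in V}\sum_{i\in W}\operatorname{dist}(i,v).$$

Define $\rho(\Gamma)\in[1,\infty]$ to be the least factor such that $\mathrm{HUB}\le\rho(\Gamma)\,\mathrm{OPT}$ in *every* network. The VPN theorem states that $\rho(K_k)=1$. Thus $\rho(\Gamma)$ is the largest factor that can ever be saved by knowing the mask. We ask how sparse a mask with $\rho(\Gamma)$ close to 1 can be.

Two observations put the question in context. First, exact optimality is fragile: deleting two pairs from an arbitrarily large complete mask can destroy it (Proposition 3.1).

Second, the existing arguments do not give even a constant factor for masks of polylogarithmic degree. Take a connected $d$-regular mask, and use the mask itself, with unit costs, as the network. Then $\mathrm{HUB}=\Omega(k\log k/\log d)$. The factor 2 argument bounds $\mathrm{OPT}$ from below by the cost of a single demand matrix, which here is at most $k/2$. The proof of the VPN theorem builds a hub for the partners of one terminal, and here those partners all lie within distance 1 of it.

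### 1.2. Contributions of This Article

Logarithms are natural, and asymptotics are for $k\to\infty$. All results concern single-path routing with unit marginals. In the random graph $G(k,p)$, each pair is present independently with probability $p$.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, if $\Gamma\sim G(k,p)$ and $d=pk\ge C\log k$, then with probability $1-o(1)$,*

$$\rho(\Gamma)\le 1+C\,\frac{\log k+\log^3 d}{d}.$$

The network may be chosen after the mask, and its size and costs are unrestricted. Randomness can also be replaced by a condition that is checkable in polynomial time.

**THEOREM 1.2.** *Let $\Gamma_k$ be regular masks on $k$ terminals whose normalized adjacency matrices have all eigenvalues but the largest bounded in absolute value by $\lambda=o(1/\log k)$. Then $\rho(\Gamma_k)\to1$.*

This covers, for example, nonbipartite Ramanujan graphs of degree $\omega(\log^2k)$. Our lower bounds hold for all masks of the stated degrees.

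**THEOREM 1.3.** *There is an absolute constant $c_0>0$ such that the following hold for all large $k$ and every mask $\Gamma$ on $k$ terminals.*

(i) *If $\Gamma$ has average degree $\bar d>0$, then $\rho(\Gamma)\ge c_0\log k/\bar d$.*

(ii) *If all degrees are at most $\Delta$, an integer with $\log k\le\Delta\le\exp(\log^{2/5}k)$, then*

$$\rho(\Gamma)\ge 1+c_0\,\frac{\log k}{\Delta\log(e\Delta/\log k)}.$$

(iii) *If some terminal has degree $t$ with $1\le t\le k/2-1$, then $\rho(\Gamma)\ge1+1/t$.*

**COROLLARY 1.4.** *For $\Gamma\sim G(k,p)$, we have $\rho(\Gamma)\to1$ in probability if and only if $pk/\log k\to\infty$.*

Sufficiency is Theorem 1.1. For necessity, if $pk=O(\log k)$ along a subsequence, then the maximum degree is $O(\log k)$ with high probability, and Theorem 1.3(ii) applies.

The error term in Theorem 1.1 is nearly tight. For $C\log k\le d\le\exp(\log^{1/3}k)$, put $\varepsilon=\log k/d$. Then with high probability $\rho(\Gamma)-1$ lies between $\Omega(\varepsilon/\log(1/\varepsilon))$ and $O(\varepsilon)$. For all larger $d\le k/5$, part (iii) shows tightness up to a polylogarithmic factor.

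The proof of the upper bounds (Section 2) has three steps.

1. We localize the VPN theorem. Each terminal derives a random hub from its own share of the capacity, and these hubs satisfy one inequality for each mask pair.
2. We show that, for most mask pairs, an approximate form of this inequality has a certificate in a short summary of the solution.
3. A short summary that certifies most pairs of a random mask must certify most of *all* pairs. Averaging over all pairs then produces a good hub.

The lower bounds are proved in Section 3.

### 1.3. Further Related Work

*Capped and Masked Demands.* Fréchette et al. [2013] added pairwise upper bounds to the hose model and studied, largely by experiment, which instances favor hubs and which favor shortest paths. Masks are the case in which each bound is zero or infinite. Bosman and Olver [2017] solve the problem exactly for special masks, notably cycles. Eisenbrand and Happ [2006] give a constant factor approximation for complete multipartite masks. For arbitrary masks, the best guarantee we know of is the logarithmic one for general robust network design, due to Gupta (see Olver and Shepherd [2010]). For the masks of Theorem 1.2, and those of Corollary 1.4 above the threshold, the best hub is a polynomial-time $(1+o(1))$-approximation.

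*The VPN Theorem.* The cost shares below come from the linear programs of Altın et al. [2007] and Hurkens et al. [2007]. Averaging over a root terminal follows Grandoni et al. [2008]. The symmetric difference construction and the $T$-join inequality are due to Goyal et al. [2013]. Fiorini et al. [2010] extend the theorem in another direction, to concave costs.

*Tools.* We use the random clustering of Călinescu et al. [2005], summed over scales as in Fakcharoenphol et al. [2004]. The passage from sampled pairs to all pairs is an "Occam's razor" argument in the sense of Blumer et al. [1987].

## 2. PROOF OF THE UPPER BOUNDS

### 2.1. Definitions and Notation

Fix a connected mask, a network and an optimal template. Deleting the edges and nodes that the template does not use leaves a connected network, preserves $\mathrm{OPT}$, and cannot decrease $\mathrm{HUB}$. So we assume $u(e)\ge1$ for all $e$. If $\mathrm{HUB}=0$ there is nothing to prove. Otherwise we scale the costs so that

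$$c(E)\le\mathrm{OPT}\le\mathrm{HUB}=k. \tag{1}$$

The capacity $u(e)$ is the value of a fractional matching problem. By duality and the half-integrality of fractional vertex covers, there are *shares* $y_i(e)\in\{0,\frac12,1\}$ with

$$\sum_{i}y_i(e)=u(e),\qquad y_i(e)+y_j(e)\ge1\ \text{ whenever } e\in P_{ij}. \tag{2}$$

We say that $i$ *pays for* $e$ if $y_i(e)>0$. At most $2u(e)$ terminals pay for $e$.

For an edge set $F$, write $u(F)=\sum_{e\in F}u(e)$ and $y_i[F]=\sum_{e\in F}c(e)y_i(e)$. Put $\ell_i=y_i[E]$. Then $\sum_i\ell_i=\mathrm{OPT}$ and $c(P_{ij})\le\ell_i+\ell_j$. The subpath of a path $P$ between $x$ and $z$ is written $P(x,z)$, and $a^+=\max\{a,0\}$.

### 2.2. A Two-Terminal Inequality

A *$T$-join* is an edge set whose odd-degree nodes are exactly those of $T$. We use the following result.

**THEOREM 2.1** [Goyal et al. 2013, Theorem 2.11]. *In a network, let $T,U\subseteq V$ with $|T|$ odd, and let $M_x$ be a $(T\triangle\{x\})$-join for each $x\in U$. Then some node $v$ satisfies $\sum_{x\in U}\operatorname{dist}(x,v)\le\sum_{x\in U}c(M_x)$.*

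**LEMMA 2.2.** *For each terminal $j$ there is a random node $v_j$ such that the function $h_j(x)=\mathbb E\operatorname{dist}(x,v_j)$ satisfies*

$$h_j(x)\le\ell_j+c(P)-2y_j[P]$$

*for every node $x$ and every $x$-$j$-path $P$.*

PROOF. Fix $T$ of odd size, and let $\mu_T(x)$ be the least cost of a $(T\triangle\{x\})$-join. Given integer weights $w_x\ge0$, attach $w_x$ leaves to each node $x$ by edges of cost zero, and apply Theorem 2.1 with $U$ the set of these leaves. This gives a node $v\in V$ with $\sum_xw_x\operatorname{dist}(x,v)\le\sum_xw_x\mu_T(x)$. By scaling and continuity, the same holds for all real weights $w_x\ge0$. The minimax theorem now yields a distribution $\pi_T$ on $V$ with

$$\mathbb E_{v\sim\pi_T}\operatorname{dist}(x,v)\le\mu_T(x)\qquad\text{for all }x\in V.$$

Let $H$ be a random edge set containing each $e$ with probability $y_j(e)$. Let $T$ be the symmetric difference of $\{j\}$ and the set of odd-degree nodes of $H$, and draw $v_j$ from $\pi_T$. Since $H\triangle P$ is a $(T\triangle\{x\})$-join,

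$$h_j(x)\le\mathbb E\,c(H\triangle P)=\ell_j+c(P)-2y_j[P].\qquad\square$$

Each $h_j$ is 1-Lipschitz, and satisfies $h_j(j)\le\ell_j$ and $\operatorname{dist}(x,z)\le h_j(x)+h_j(z)$. For *any* two terminals, define their *excess* to be

$$\xi_{ij}=h_j(i)+h_i(j)-\ell_i-\ell_j .$$

**LEMMA 2.3.** *Let $ij$ be a mask pair, and let $z,z'$ be nodes of $P=P_{ij}$. Then*

$$\operatorname{dist}(i,z)+h_j(z)+\operatorname{dist}(j,z')+h_i(z')\le\ell_i+\ell_j+2y_j[P(i,z)]+2y_i[P(j,z')].$$

*In particular, $\xi_{ij}\le0$.*

PROOF. Lemma 2.2, applied to $P(z,j)$, gives

$$\operatorname{dist}(i,z)+h_j(z)\le\ell_j+c(P)-2y_j[P]+2y_j[P(i,z)].$$

Add the corresponding inequality for $z'$, and use $c(P)\le y_i[P]+y_j[P]$. For the last assertion, take $z=i$ and $z'=j$. $\square$

We have $\sum_ih_j(i)\ge\mathrm{HUB}$ for each $j$, and $\xi_{ii}\le0$. Summing the excess over all ordered pairs therefore gives

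$$\mathrm{HUB}-\mathrm{OPT}\le\frac1k\sum_{\{i,j\}\subseteq W}\xi_{ij}^+ . \tag{3}$$

For the complete mask this is the VPN theorem. For a sparse mask, we must control the excess of pairs that the template does not connect at all. We first dispose of large values.

Call $\Gamma$ *$\gamma$-spread* if, for every $S\subseteq W$ with $|S|\le k/2$, at most $\gamma|S|$ terminals have all their neighbors in $S$.

**LEMMA 2.4.** *If $\Gamma$ is $\gamma$-spread, then*

$$\mathrm{HUB}-\mathrm{OPT}\le4\gamma k+\frac1k\sum_{\{i,j\}\subseteq W}\min\{\xi_{ij}^+,16\}.$$

PROOF. Let $r$ be a best hub, and put $w_l=\ell_l+\operatorname{dist}(l,r)$. By (1), $\sum_lw_l\le2k$. Let $\sigma_i$ be the least value of $w_l$ over the neighbors $l$ of $i$. For a neighbor $l$ attaining it, $\xi_{il}\le0$ and $h_l(r)\le w_l$ give

$$h_i(r)+\operatorname{dist}(i,r)\le h_i(l)+\operatorname{dist}(l,r)+h_l(i)+h_l(r)\le\ell_i+2\sigma_i .$$

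Since $h_j(i)\le h_j(r)+\operatorname{dist}(i,r)$, it follows that $\xi_{ij}\le2\sigma_i+2\sigma_j$ for all $i,j$.

For $t\ge4$, the set $S_t=\{l:w_l>t\}$ has size at most $k/2$. A terminal $i$ has $\sigma_i>t$ exactly when all its neighbors lie in $S_t$. Thus

$$\sum_i(\sigma_i-4)^+\le\gamma\int_4^\infty|S_t|\,dt\le2\gamma k.$$

Hence $\sum_{\{i,j\}}(\xi_{ij}-16)^+\le4\gamma k^2$, and the lemma follows from (3). $\square$

### 2.3. Ports and Certificates

Fix a parameter $q$ with $2\le q\le k$ and a scale $\delta\in[1/q,1]$. We construct a summary of the solution from which bounds of the form $\xi_{ij}=O(\delta)$ can be read off.

*Marks.* Let $ij$ be a mask pair with $y_j[P_{ij}]>\delta$. Starting from $i$, take the shortest initial segment $Q$ of $P_{ij}$ with $y_j[Q]>\delta$. Let $I_{ij}$ be the set of edges of $Q$ that $j$ pays for. Define $I_{ji}$ symmetrically. An edge set *misses* the pair if it is disjoint from one of these two sets, counting only those that are defined.

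**LEMMA 2.5.** *There is an edge set $M$ with $u(M)\le3k\log q/\delta$ that misses at most a $6/q$ fraction of the mask pairs.*

PROOF. Include each edge independently with probability $\min\{1,c(e)\log q/\delta\}$. Then $\mathbb E\,u(M)\le k\log q/\delta$ by (1). Since $c(I_{ij})>\delta$, each pair is missed with probability at most $2/q$. Apply Markov's inequality to both quantities. $\square$

*Carving.* Given a set of centers and a radius $R$, choose $\theta$ uniformly from $[R,2R]$ and order the centers randomly. A node within distance $\theta$ of some center is *covered*, and joins the cluster of the first such center. Clusters have diameter at most $4R$ with respect to $\operatorname{dist}$. An edge is *split* if some cluster contains exactly one of its ends.

The next bound is that of Călinescu et al. [2005] and Fakcharoenphol et al. [2004]. We include the short proof.

**LEMMA 2.6.** *Fix at most $n$ centers, and finitely many radii $R$ whose intervals $[R,2R)$ are disjoint. There are carvings at these radii whose sets $F^R$ of split edges satisfy $\sum_RR\,u(F^R)\le k(1+\log n)$.*

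PROOF. Fix an edge $e$, and sort the centers by their distances $a_1\le a_2\le\cdots$ to the nearer end of $e$. If $e$ is split, then the first center in the random order to reach an end of $e$ reaches only one end. If this is center number $s$, then $\theta\in[a_s,a_s+c(e))$, and it precedes centers $1,\dots,s-1$. So

$$R\,\Pr[e\in F^R]\le\sum_s\frac1s\,\big|[a_s,a_s+c(e))\cap[R,2R)\big| .$$

Summing over $R$ gives at most $c(e)(1+\log n)$. Multiply by $u(e)$, sum over $e$, and use (1). $\square$

*Clusters.* We build a partition of $V$ in $t$ rounds, where $t\in\{2,3\}$, using thresholds $\tau_1,\dots,\tau_t$ to be specified later. Round $s$ carves at radius $R_s=4^{s-1}\delta$, and $F_s$ is its set of split edges. For a current cluster $X$, let $S_s(X)$ be the set of terminals that pay for an edge of $F_s$ with an end in $X$. Then

$$\sum_X|S_s(X)|\le4u(F_s). \tag{4}$$

For the centers of round 1, follow a closed walk of length at most $2k$ through all nodes, which exists by (1). Select the first node, and select another whenever the walk has advanced more than $1/q$ since the last selection. This gives at most $2kq+1\le3k^2$ centers, and round 1 covers every node.

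Round $s\ge2$ takes one center from each current cluster with $|S_{s-1}(X)|>\tau_{s-1}$. The new clusters are added to the partition. The newly covered nodes are removed from the older clusters, and edges with a newly covered end are removed from $F_1,\dots,F_{s-1}$.

Older clusters have diameter at most $4R_{s-1}=R_s$, so those that supplied a center disappear entirely. For a surviving older cluster, the sets $S_1,\dots,S_{s-1}$ can only shrink. For a new cluster, they are empty.

After the last round, add $M$ to $F_t$, and also add to $S_t(X)$ the terminals that lie in $X$. The final partition has three properties.

- Every cluster has diameter at most $64\delta$.
- The set $F=F_1\cup\dots\cup F_t$ contains $M$ and every edge joining two different clusters.
- For every cluster $X$ and every $s<t$, we have $|S_s(X)|\le\tau_s$.

Put $S(X)=S_1(X)\cup\dots\cup S_t(X)$, and call $X$ a *port* of each terminal in $S(X)$. A cluster is *busy* if $|S_t(X)|>\tau_t$, and *quiet* otherwise.

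*Records.* Choose a representative node $x$ in each cluster $X$, and put

$$\alpha_i(X)=\Big\lceil\frac{\operatorname{dist}(i,x)-\ell_i}{\delta}\Big\rceil,\qquad\beta_i(X)=\Big\lceil\frac{h_i(x)}{\delta}\Big\rceil .$$

Terminal $i$ keeps the *record* $(i,X,\alpha_i(X),\beta_i(X))$ if $X$ is a busy port of $i$ and both numbers have absolute value at most $40q/\delta$. A pair $\{i,j\}$, in the mask or not, is *certified* if there are clusters $X$ and $X'$, possibly equal, at both of which both terminals keep records, and

$$\alpha_i(X)+\beta_j(X)+\alpha_j(X')+\beta_i(X')\le264. \tag{5}$$

**LEMMA 2.7.** *Every certified pair has $\xi_{ij}\le264\delta$. A mask pair $ij$ is certified unless*

(a) *it is missed by $M$, or*

(b) *$\max\{\ell_i,\ell_j\}>q$, or*

(c) *$i,j\in S(X)$ for some quiet cluster $X$.*

PROOF. Let $x,x'$ be the representatives of $X,X'$. The first assertion follows from (5), since $h_j(i)\le\operatorname{dist}(i,x)+h_j(x)$ and $h_i(j)\le\operatorname{dist}(j,x')+h_i(x')$.

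Now take a mask pair satisfying none of (a)–(c), and traverse $P=P_{ij}$ from $i$. Let $z$ be the node just before the first edge of $F$ that $j$ pays for, or let $z=j$ if there is no such edge. Let $X$ be the cluster of $z$.

By construction, $X$ is a port of $j$. It is also a port of $i$. This is clear if $i\in X$. Otherwise some edge of $P(i,z)$ enters $X$. That edge lies in $F$ and $j$ does not pay for it, so $i$ does, by (2). Since (c) fails, $X$ is busy.

We also have $y_j[P(i,z)]\le\delta$. Indeed, either $y_j[P]\le\delta$, or $F\supseteq M$ contains an edge of $I_{ij}$ because (a) fails.

Define $z'$ and $X'$ in the same way, starting from $j$. Lemma 2.3 gives

$$\operatorname{dist}(i,z)+h_j(z)+\operatorname{dist}(j,z')+h_i(z')-\ell_i-\ell_j\le4\delta .$$

Replacing $z,z'$ by $x,x'$ adds at most $256\delta$, and rounding adds at most $4\delta$. This proves (5).

Finally, $c(P)\le2q$ because (b) fails. So $x$ and $x'$ lie within distance $2q+64$ of both terminals. All the numbers in the four records therefore have absolute value at most $(3q+65)/\delta\le40q/\delta$, and the records are kept. $\square$

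### 2.4. Random Masks

A *sketch* is any set of quadruples $(i,a,\alpha,\beta)$ in which $i\in W$ and $a,\alpha,\beta$ are integers of absolute value at most $d^6$. We regard $a$ as the name of a cluster. Rule (5) then makes sense for any sketch $\Sigma$, without reference to a network. Let $U(\Sigma)$ be the set of pairs that $\Sigma$ does not certify.

**LEMMA 2.8.** *If $\Gamma\sim G(k,p)$ and $d=pk\ge C\log k$ with $C$ large enough, then the following hold with probability $1-o(1)$.*

(R1) *$\Gamma$ is connected and has maximum degree at most $2d$.*

(R2) *$\Gamma$ is $(10/d)$-spread.*

(R3) *Every set $S$ of at most $2k/d^3$ terminals contains at most $3|S|$ mask pairs.*

(R4) *For every integer $n\ge k$ and every sketch $\Sigma$ with at most $n$ quadruples,*

$$p\,|U(\Sigma)|\le2\,|U(\Sigma)\cap\Gamma|+40\,n\log d .$$

PROOF. Property (R1) is standard.

For (R2), let $a_0=\lceil3k/d\rceil\le4k/d$. For a set $A$ of size $a\le a_0$, the number of its neighbors outside $A$ is binomial, with mean at least $(k-a)(1-e^{-pa})\ge ad/5$. By the Chernoff bound, this number is less than $ad/10$ with probability at most $e^{-ad/40}$. A union bound over the at most $k^a$ sets of each size excludes this.

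For $a=a_0$ the mean is at least $0.9k$, and there are only $e^{o(k)}$ sets. So with high probability every set of size $a_0$ has more than $k/2$ neighbors. Now suppose that all neighbors of $A$ lie in $S$, where $|S|\le k/2$. Then $|A|<a_0$, and hence $|A|\le10|S|/d$.

For (R3), the probability that some set of size $s\le2k/d^3$ contains at least $3s$ mask pairs is at most

$$\Big(\frac{ek}{s}\Big)^s\Big(\frac{esp}{6}\Big)^{3s}=\Big(\frac{e^4d^3s^2}{216k^2}\Big)^s\le\Big(\frac sk\Big)^s .$$

These bounds sum to $o(1)$.

For (R4), a fixed set $U$ of pairs satisfies $\mathbb E\,e^{-|U\cap\Gamma|}\le e^{-p|U|/2}$. By Markov's inequality, it violates the stated bound with probability at most $d^{-20n}$. There are at most $27kd^{18}$ possible quadruples. Since $n\ge k$, there are at most $(27e\,d^{18})^n\le d^{19n}$ sketches of size at most $n$. The total failure probability is at most $\sum_{n\ge k}d^{-n}=o(1)$. $\square$

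PROOF OF THEOREM 1.1. Fix a mask satisfying (R1)–(R4), and then any network, normalized as in (1). Implied constants below are absolute.

Take $q=d$, $t=2$ and $\tau_1=\tau_2=k/d^3$. We apply Section 2.3 at each of the $O(\log d)$ scales $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge1/d$. Let $f_\delta$ be the value of $u(F_1)$ just after round 1 at scale $\delta$. The first-round centers are the same at all scales, so Lemma 2.6 lets us arrange that

$$\sum_\delta\delta f_\delta=O(k\log k). \tag{6}$$

Fix a scale. By (6), $f_\delta=O(kd^2)$. By (4), round 2 therefore has $O(d^5)$ centers. Lemmas 2.5 and 2.6 then give

$$\sum_X|S_2(X)|=O(k\log d/\delta). \tag{7}$$

Thus there are $O(d^5)$ busy clusters. A busy cluster has $|S(X)|\le2|S_2(X)|$. Hence, after numbering the busy clusters, the records form a sketch $\Sigma$ with $O(k\log d/\delta)$ quadruples.

We count the uncertified mask pairs using Lemma 2.7. By (R1), at most $6k$ are of type (a). At most $k/d$ terminals have $\ell_i>d$, so at most $2k$ are of type (b). A quiet cluster has $|S(X)|\le2k/d^3$. By (R3), (4) and (7), the number of type (c) is at most

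$$3\sum_X|S(X)|=O(f_\delta+k\log d/\delta).$$

Let $B_\delta$ be the number of *all* pairs with $\xi_{ij}>264\delta$. Lemma 2.7 and (R4) yield

$$B_\delta\le|U(\Sigma)|=\frac kd\cdot O\Big(f_\delta+\frac{k\log^2d}{\delta}\Big).$$

Summing over the scales and using (6),

$$\sum_{\{i,j\}}\min\{\xi_{ij}^+,16\}\le\frac{528k^2}{d}+528\sum_\delta\delta B_\delta=O\Big(k^2\,\frac{\log k+\log^3d}{d}\Big).$$

By (R2), Lemma 2.4 and $\mathrm{HUB}=k$, we obtain

$$\mathrm{HUB}-\mathrm{OPT}\le O\Big(\frac{\log k+\log^3d}{d}\Big)\,\mathrm{HUB}.$$

For large enough $C$ and $k$, the factor on the right is at most $1/2$, and the theorem follows. $\square$

### 2.5. Expanders

A spectral hypothesis does not provide the union bound (R4). Instead, we use a third round of carving, after which the terminals fall into very few types.

PROOF OF THEOREM 1.2. Let $d$ be the degree, and let $e(A,B)$ count the ordered mask pairs in $A\times B$. The expander mixing lemma (see Alon and Chung [1988]) states that

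$$\big|e(A,B)-d|A||B|/k\big|\le\lambda d\sqrt{|A||B|}. \tag{8}$$

The mask is connected, since $\lambda<1$. If all neighbors of $A$ lie in $S$ and $|S|\le k/2$, then (8) gives $d|A|\le d|A|/2+\lambda d\sqrt{|A||S|}$. So the mask is $4\lambda^2$-spread.

Fix an integer $q\ge2$, and take $\delta=1/q$ and $t=3$. Estimates below may depend on $q$, but not on the network. We choose numbers $m_s\ge2$, depending only on $k$ and $q$, with $\sum_X|S_s(X)|\le m_sk$, and we set $\tau_s=k/(qm_s)$. Then at most $qm_s^2$ clusters have $|S_s(X)|>\tau_s$. Applying Lemma 2.6 and (4) round by round, and Lemma 2.5 in the last round, we may take

$$m_1=O(\log k),\qquad m_2=O(\log\log k),\qquad m_3=O(\log\log\log k).$$

For the quiet clusters,

$$\sum_{X\text{ quiet}}|S(X)|^2\le3\sum_{s=1}^3\tau_sm_sk=\frac{9k^2}{q},\qquad\sum_{X\text{ quiet}}|S(X)|=O(k\log k).$$

By (8) and $\lambda\log k\to0$, the fraction of mask pairs of type (c) is at most $9/q+o(1)$. Types (a) and (b) contribute at most $6/q$ and $2/q$. So at most a $17/q+o(1)$ fraction of the mask pairs is uncertified.

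Put two terminals in the same class if they keep records at the same clusters, with the same values. There are at most $qm_3^2$ busy clusters, and $O(1)$ possibilities at each. The number of classes is therefore

$$J=\exp(O(m_3^2))=(\log k)^{o(1)}.$$

Whether a pair is certified depends only on the classes of its terminals. Sum (8) over the uncertified ordered pairs of classes. By the Cauchy–Schwarz inequality, the total error is at most $\lambda dkJ=o(dk)$. Hence at most a $17/q+o(1)$ fraction of all pairs is uncertified.

Lemmas 2.4 and 2.7 now give

$$\mathrm{HUB}-\mathrm{OPT}\le\Big(\frac{264+16\cdot17}{2q}+o(1)\Big)\mathrm{HUB}.$$

Since $q$ is arbitrary, $\rho(\Gamma_k)\to1$. $\square$

## 3. LOWER BOUNDS

All our examples use the following principle. Give each terminal $i$ an edge set $Y_i$, such that $Y_i\cup Y_j$ contains an $i$-$j$-path for every mask pair. Taking $y_i$ to be the indicator of $Y_i$ satisfies the inequalities in (2), so $\mathrm{OPT}\le\sum_ic(Y_i)$.

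Terminals are placed at a common location by attaching them to it with edges of cost zero. A disconnected mask has $\rho=\infty$, as one sees by placing its components at different locations. We therefore consider only connected masks.

We begin with the fragility of the exact theorem.

**PROPOSITION 3.1.** *For every odd $k\ge5$, the mask obtained from $K_k$ by deleting two pairs with a common terminal has $\rho>1$.*

PROOF. Let $n=k-3$. Take a four-cycle $a,b,r,b'$ in which the edges at $a$ cost $n$ and the edges at $r$ cost $n+1$. Place one terminal at $a$, two at $r$, and $n/2$ at each of $b$ and $b'$. The deleted pairs are those between $a$ and $r$.

Let the terminal at $a$ buy both edges at $a$, and let each terminal at $b$ or $b'$ buy its edge to $r$. This shows $\mathrm{OPT}\le n^2+3n$. A hub at $r$ costs $n^2+3n+1$, a hub at $b$ or $b'$ costs $n^2+3n+2$, and a hub at $a$ costs $n^2+4n+2$. $\square$

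PROOF OF THEOREM 1.3(i) AND (iii). For (i), create a node for each mask pair. Give terminal $i$ a path of unit-cost edges that starts at $i$ and visits the nodes of the pairs containing $i$. Then $\mathrm{OPT}\le k\bar d$. The network has maximum degree 4, so fewer than $2\cdot3^s$ nodes lie within distance $s$ of any node. Thus $\mathrm{HUB}\ge\frac k2\log_3(k/4)$.

For (iii), place the terminal and its $t$ neighbors at one end of an edge of cost 1, and all other terminals at the other end. Then $\mathrm{HUB}=t+1$. Only the $t$ neighbors need to buy the edge, so $\mathrm{OPT}\le t$. $\square$

For part (ii), we start from a star and let a few terminals buy only half of their spokes. Their neighbors' spokes are routed across these half-spokes at no extra cost. The crossings must be spaced widely enough that they do not create a better hub.

PROOF OF THEOREM 1.3(ii). Put $\Lambda=\log(e\Delta/\log k)\ge1$ and $L=\lfloor\eta\log k/\Lambda\rfloor$, where $\eta>0$ is a small absolute constant. For large $k$, the assumed range of $\Delta$ gives $\log\Delta\le L\le\eta\Delta$ and $L\ge\eta\log k/(2\Lambda)$.

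*The terminals that save.* Select each terminal independently with probability $L/(2e^2\Delta)$. Discard a selected terminal if one of its neighbors has at least $L$ other selected neighbors. Given that a terminal is selected, it is discarded with probability at most

$$\Delta\binom{\Delta}{L}\Big(\frac{L}{2e^2\Delta}\Big)^L\le\Delta(2e)^{-L}\le\frac12 .$$

So there is a set $A\ne W$ with $|A|\ge Lk/(30\Delta)$ such that every terminal has at most $L$ neighbors in $A$.

*The network.* Let $B=11\Delta$ and $g=\lceil\Delta/L\rceil$. Each terminal $i$ has a *strand*: a path of unit-cost edges whose nodes have consecutive integer heights, descending from $i$ at height $2B$. If $i\in A$, the strand is *short* and ends at height $B$. Otherwise it is *long* and ends at height 0, in a node $r$ shared by all long strands.

For each mask pair with a terminal in $A$, choose a height strictly between $B$ and $2B$. Identify the nodes of the two strands at that height, and call the resulting node a *crossing*. On every strand we require that

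- all crossings have different heights, and
- crossings with short strands are at least $g$ apart.

The heights can be chosen greedily. Each of the two strands forbids at most $\Delta+2gL\le5\Delta$ heights, while $B-1>10\Delta$ are available.

The network is connected because the mask is connected and $A\ne W$. The strands of any mask pair meet, either at a crossing or at $r$. Hence

$$\mathrm{OPT}\le2Bk-B|A|. \tag{9}$$

**CLAIM 3.2.** *For every node $v\ne r$, at most $k/2$ terminals are joined to $v$ by a path that avoids $r$ and has length at most $4B$.*

PROOF. Divide such a simple path into maximal segments, each lying along one strand. Consider three consecutive segments, none of them first or last. If one of them lies on a long strand, both of its ends are crossings with short strands. If all three lie on short strands, the same is true of the middle one. In either case, one of the three has length at least $g$.

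As $4B/g\le44L$, there are at most $132L+4\le136L$ segments. Each crossing lies on exactly two strands. The path is therefore determined by its first strand, for which there are at most two choices, and by the lengths and directions of its segments. The number of paths is at most

$$2\sum_{s\le136L}2^s\binom{4B}{s}\le2\Big(\frac{8eB}{136L}\Big)^{136L}\le2\Big(\frac{2\Delta}{L}\Big)^{136L}.$$

Our choice of $L$ gives $\log(2\Delta/L)\le\Lambda\,(2+\log(4/\eta))$. For small enough $\eta$, the number of paths is thus at most $2\sqrt k\le k/2$. $\square$

Now consider a hub $v$ at height $s$. Every edge changes the height by one, so every terminal is at distance at least $2B-s$ from $v$. If $v\neq r$, then by the claim at least half of the terminals can reach $v$ only through $r$ or by a path longer than $4B$. These terminals are at distance at least $2B+s$. So every hub, including $r$, costs at least $2Bk$. Together with (9), this gives

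$$\rho(\Gamma)\ge1+\frac{|A|}{2k}\ge1+\frac{L}{60\Delta},$$

which is the required bound. $\square$

## 4. CONCLUSION

For single-path routing with unit marginals, $\omega(k\log k)$ random pairs already force the cost of the full hose model, up to a factor $1+o(1)$, in every network. Fewer random pairs do not. No mask with $o(k\log k)$ pairs forces this cost even to within a constant factor.

Some questions remain. For polylogarithmic degrees above the threshold, our bounds on $\rho(\Gamma)-1$ differ by a factor of order $\log(d/\log k)$, and we expect the lower bound to be the true order. We also do not know whether the degree $\omega(\log^2k)$ required of Ramanujan graphs by Theorem 1.2 can be reduced to $\omega(\log k)$.

The most interesting open case is multipath routing. There a hub need not be optimal even for the complete mask [Goyal et al. 2013], so the comparison must be with the multipath optimum itself. Our proof uses single paths in an essential way, through Lemmas 2.2 and 2.7. We nevertheless propose the following.

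*Sparse Multipath Conjecture.* Let $\Gamma\sim G(k,p)$ with $pk/\log k\to\infty$. With high probability, in every network, the optimal multipath cost for $\mathcal H(\Gamma)$ is at least $1-o(1)$ times the optimal multipath cost for $\mathcal H(K_k)$.
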